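# COMPETING WITH THE BEST MASKED SUBSPACE UPDATES IN HINDSIGHT: ONLINE MODEL REDUCTION FOR DISSIPATIVE POLYNOMIAL SYSTEMS ON GRIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online adaptive reduced models correct their subspace at a few sampled entries while the simulation runs. Suppose that, in hindsight, the $K$ states of an $n$-dimensional system and their time derivatives lie within $\varepsilon$ of $p$-dimensional subspaces linked by such masked updates, with $M$ masked entries in total. We construct a randomized reduced model that needs no training data and is given neither the subspaces nor the masks. It computes the trajectory to accuracy $O(\varepsilon\log^2 n)$ in $(n+K+M)\,(p\log(n/\varepsilon))^{O(1)}$ expected real-arithmetic operations, whereas the full model needs order $nK$. This holds for sufficiently small $\varepsilon\log^2n$, on a fixed time interval, for explicit discretizations of periodic reaction–diffusion systems with polynomial reactions, bounded solutions and rough coefficients. The constants do not depend on the mesh width or the step size. The result follows from a general theorem for stable, local polynomial systems that are coercive outside an unknown active region. For a nonlinear transport example in which a static subspace needs dimension $n-O(\log n)$, the cost drops from quadratic to nearly linear.

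**Key words.** online adaptive model reduction; rank-one updates; masked projection; nested bases; residual-based sampling; Kolmogorov barrier; computational complexity

**AMS subject classifications.** 65M15; 65Y20; 65F55; 68W27; 37M99

## 1. Introduction.

A projection-based reduced model is fast because it works in a small subspace. When a solution contains moving features, no small fixed subspace may be adequate, and the subspace has to change during the simulation. Zimmermann, Peherstorfer and Willcox [22] showed that one rank-one step along a Grassmann geodesic makes a subspace reproduce sampled entries exactly. They used this step to adapt a nonlinear reduced model online.

Their result concerns one update with a given mask and given data. Three further difficulties arise in a whole simulation. The masks must be found without inspecting all $n$ entries. An update must cost much less than a step of the full model, whereas the geodesic formula costs $O(np)$. Finally, the data come from the reduced model's own state, so the method may spend its updates on learning its own errors. This paper asks whether all three can be overcome: *if a cheap sequence of masked updates exists in hindsight, can a reduced model achieve comparable accuracy and cost online?*

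**Main contributions.** We answer this question affirmatively for explicit time stepping of local polynomial systems on periodic grids, under continuity, coercivity and stability assumptions. Coercivity may fail on an unknown active region.

Let any sequence of $p$-dimensional subspaces with $M$ masked entries approximate the states and their time derivatives to a sufficiently small accuracy $\varepsilon$. Theorem 7 gives a reduced model with accumulated residual $O(\chi^2\varepsilon\log^2n)$, where $\chi$ combines the continuity constant with the growth allowed by the coercivity inequality. Its expected cost is

$$n+K+M+(\text{space-time volume of a neighborhood of the active region}),$$

multiplied by a polynomial in $p$, $\chi$ and logarithms. The model computes its residual exactly and thus detects its own failure, which has probability at most $1/4$. A method that was told the best updates in advance would still need $n+K+M$ operations to read its input and apply them.

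For polynomial reaction–diffusion systems with bounded solutions, the active region is empty and $\chi$ is independent of the discretization (Corollary 9). Proposition 10 verifies all hypotheses, including the existence of good subspaces, for a nonlinear transport problem.

The key step is Lemma 5. If local subspaces are enriched at random, at a rate proportional to their squared residual, then the discarded residuals are almost orthogonal to the error. The dissipation of the system then keeps the method from chasing its own errors.

This is a complexity result. The polynomial overhead is large, and we make no claim about practical running times or rounding errors.

**Context and related work.** The update in [22] builds on GROUSE [3] and on the adaptive discrete empirical interpolation method (DEIM) of [17]. Adaptive choices of the mask are studied in [9, 16]. The analysis in [16] bounds the subspace error after one update whose data lie in the target space, and the online cost there still depends on $n$. See [11] for a recent survey. We know of no earlier bound on the error and total cost of a complete adaptive simulation in terms of the best masked updates.

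Quasi-optimal complexity or rank bounds are known for other approximation formats, including adaptive wavelet methods [6, 18] and space-time low-rank methods [2]. Bachmayr, Dolbeault and Sachsenmaier [1] obtain quasi-optimal ranks for iterative low-rank time integration, with a factor $h^{-3}$ in the subinterval length $h$. They point out that comparable results are missing for methods that truncate after each ordinary time step. Our method truncates at every step, in a different format, and its dimension bound contains no power of $1/h$.

Several ingredients are borrowed. Tree-based refinement and local online enrichment appear in [8, 15]. Nested bases are standard for $\mathcal H^2$-matrices [5], and a hierarchical POD is given in [12]. Expanding residual norms in reduced coordinates is classical [21], and sampling through a tree of squared norms is used in [20]. Residual-proportional online sampling comes from [4, 14], the log-determinant potential from work such as [7], and the division into phases from paging [19]. The contribution here is the closed-loop estimate and the resulting complexity theorem.

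**Notation and preliminaries.** The Euclidean norm, without mesh normalization, is $|\cdot|$. For a positive diagonal matrix $S$, we write $|w|_S^2=w^TSw$. The restriction of a vector or subspace to an index set $v$ is denoted by $w|_v$ or $\mathcal W|_v$. Restricted vectors are extended by zero when needed.

Arithmetic operations, comparisons, square roots and draws of an exponential random variable have unit cost. Unless stated otherwise, the constants $C,C_1,c_0,\dots$ depend only on the five structural parameters in Subsection 2.1.

**Organization.** Section 2 states the problem. Section 3 presents the reduced model and proves the main theorem. Applications follow in Section 4, and Section 5 concludes.

## 2. Problem statement.

We first describe the full model, then the subspace sequences that serve as the benchmark, and finally the coordinates used by the method.

### 2.1. The full model.

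Consider the periodic grid $(\mathbb Z/m\mathbb Z)^D$, where $m=2^H$ and $H\ge1$. Each site carries $n_c$ unknowns, so $n=n_cm^D$. Given $y_0\in\mathbb R^n$ and inputs $u_i\in\mathbb R^{n_u}$, the full model is

$$y_i=y_{i-1}+hf_i,\qquad f_i:=f(y_{i-1},u_i),\qquad i=1,\dots,K,\qquad T:=Kh. \tag{1}$$

Each entry of $f(x,u)$ is a given polynomial of degree at most $d$, with $d\geq1$, in $u$ and in the entries of $x$ within grid distance $r_0$. Its coefficients may vary arbitrarily from site to site. The structural parameters are $D,n_c,n_u,d,r_0$.

Let $\nabla$ denote the forward differences. Assign a diffusion length $\lambda_a\in[0,m]$ to each component $a$, and put

$$|w|_V^2=\sum_{a=1}^{n_c}\left(|w^a|^2+\lambda_a^2|\nabla w^a|^2\right),\qquad \lambda=\max\{1,\lambda_1,\dots,\lambda_{n_c}\}.$$

The dual norm is $|\cdot|_*$. We assume that there are constants $\kappa,\Gamma\ge1$, $\beta\ge0$, $\delta>0$ with $h\max\{\lambda^2,\beta\}\le1$, and sets $A_i$ of *active sites*, for which the following conditions hold. In (A1) and (A2), $B=D_xf(x,u_i)$ is the Jacobian at any $x$ with $|x-y_{i-1}|\le\Gamma\delta$.

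**(A1) Continuity.** $|\langle w',Bw\rangle|\le\kappa|w'|_V|w|_V$ for all $w,w'$.

**(A2) Coercivity off the active region.** If $w$ vanishes on $A_i$, then
$$|w+hBw|^2\le(1+\beta h)|w|^2-h|w|_V^2 .$$

**(A3) Stability.** Let $\tilde y_0=y_0$ and $\tilde y_i=\tilde y_{i-1}+h(f(\tilde y_{i-1},u_i)-g_i)$. For every $t\le K$ with $h\sum_{i\le t}|g_i|_*^2\le\delta^2$,
$$|\tilde y_t-y_t|^2+h\sum_{i\le t}|\tilde y_i-y_i|_V^2\le\Gamma^2h\sum_{i\le t}|g_i|_*^2 .$$

If all $A_i$ are empty, (A3) follows from (A2), see Lemma 8. Nonempty sets allow for regions, such as the core of a front, where perturbations are not damped. We write

$$\chi=\kappa e^{\beta T}.$$

Let $\operatorname{vol}(R)$ be the number of pairs $(i,j)$ of a step and a site such that $j$ is within distance $R\lambda$ of some $A_{i'}$ with $h|i-i'|\le R$.

### 2.2. Masked updates as a benchmark.

**Definition 1.** Let $p\geq1$ and $\varepsilon>0$. A *$(p,M,\varepsilon)$-reference* consists of subspaces $\mathcal W_1,\dots,\mathcal W_K\subset\mathbb R^n$ of dimension at most $p$ and index sets $I_2,\dots,I_K$, called masks, such that

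1. every vector of $\mathcal W_i$ agrees outside $I_i$ with some vector of $\mathcal W_{i-1}$;
2. $\sum_i|I_i|\le M$;
3. $h\sum_i\left(\operatorname{dist}_V(y_i,\mathcal W_i)^2+\operatorname{dist}_*(f_i,\mathcal W_i)^2\right)\le\varepsilon^2$.

We set $I_1=\emptyset$. The first subspace is arbitrary and is not charged for.

The geodesic update of [22, eq. (7)], with mask matrix $P$, has the form

$$U^+=U+\Big((\cos\theta-1)Uv+\sin\theta\,\frac{Pr}{|r|}\Big)v^T .$$

Outside the mask, its rows equal those of $U(I+(\cos\theta-1)vv^T)$. Condition 1 therefore holds for all masks, data and step sizes. It also holds for the updates of [16, 17], which alter only sampled rows. Adding a fixed subspace preserves the condition. Thus one may combine an adapted DEIM basis with a POD basis and its image under the linear part of $f$.

Our objective is to compete with every reference, including one designed with full knowledge of the trajectory. The size of the trajectory will enter only through

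$$\Lambda=\log\left(2+Y^2/\varepsilon^2\right),\qquad Y^2=h\sum_{i=1}^K\left(|y_i|_V^2+|f_i|_*^2\right).$$

### 2.3. Wavelet coordinates and nested subspaces.

A *cube of level* $\ell$ is a dyadic cube of side $2^\ell$. Let $J=\lceil\log_2\lambda\rceil$. To each component, apply $J$ levels of the periodic orthogonal Daubechies transform with a fixed $C^2$ scaling function [10]. For $J=0$, this is the identity. From now on, vectors are written in these coordinates.

The coefficients form $O(H)$ *bands*. For each component there are $2^D-1$ detail bands at each level $1,\dots,J$ and one scaling band at level $J$. A band $b$ of level $j(b)$ has one coefficient per cube of that level. The corresponding basis vector is supported within distance $C2^{j(b)}$ of its cube. Each site therefore lies in the support of $O(H)$ basis vectors.

Give a band $b$ of component $a$ the weight $s_b=c_0(1+\lambda_a^24^{-j(b)})$, and let $S$ be the diagonal matrix of these weights. For a suitable $c_0\in(0,1]$, Appendix A gives

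$$|w|_S\le|w|_V\le C|w|_S,\qquad |w|_*\le|w|_{S^{-1}}\le C|w|_*,\qquad c_0I\preceq S\preceq\tfrac2hI. \tag{2}$$

A *node* $v=(b,Q)$ is the set of coefficients of band $b$ inside a cube $Q$ of level at least $j(b)$. We write $s_v=s_b$. The nodes of a band form a tree whose leaves are single coefficients. Nodes other than leaves are called *blocks*. There are at most $n$ blocks, and each coefficient lies in at most $H$ of them.

We maintain a subspace $\mathcal U_v\subset\mathbb R^v$ at every node. At leaves, $\mathcal U_v=\mathbb R$. At blocks, we require

$$\mathcal U_v\subset\mathcal U_v^-:=\bigoplus_{w\text{ child of }v}\mathcal U_w. \tag{3}$$

The orthogonal projectors onto these two spaces are $\Pi_v$ and $\Pi_v^-$. The reduced space $\mathcal U$ is the direct sum of the root spaces of all bands.

## 3. Matching the best masked updates online.

Subsection 3.1 defines the method, and Subsection 3.2 bounds its cost in terms of the number of updates. Subsections 3.3 and 3.4 relate this number to the error. Subsection 3.5 combines the estimates.

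### 3.1. The adaptive reduced model.

As in [22], every update has rank one and annihilates a residual exactly. Here the residual belongs to a block, and a random choice decides whether it is annihilated or discarded.

---

**Algorithm 1.** Time stepping with randomly enriched nested subspaces.

**Input:** the model (1), an integer $k\ge2$, tolerances $\tau,\eta>0$.

Set $\tilde y_0=y_0$, $G=0$, and $\mathcal U_v=\operatorname{span}(y_0|_v)$ for every block. For $i=1,\dots,K$:

1. Let $x_i=f(\tilde y_{i-1},u_i)$. This vector is never formed explicitly.
2. For $\ell=1,\dots,H$ and every block $v$ of level $\ell$, put
$$r_v=(\Pi_v^--\Pi_v)(x_i|_v),\qquad \rho_v=\frac{h|r_v|^2}{s_v\tau^2}.$$
With probability $1-e^{-\rho_v}$, using an independent coin, *accept* $v$ and replace $\mathcal U_v$ by $\mathcal U_v\oplus\operatorname{span}(r_v)$. Otherwise *reject* $v$.
3. Set $\tilde y_i=\tilde y_{i-1}+h\Pi_{\mathcal U}x_i$ and $g_i=x_i-\Pi_{\mathcal U}x_i$.
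4. Add $h|g_i|_{S^{-1}}^2$ to $G$. If $G>\eta^2$, stop and report failure.
5. *Reset* every block of dimension $k$, and each of its ancestors, to $\mathcal U_v=\operatorname{span}(\tilde y_i|_v)$.

---

Below, sums over steps $i$ or pairs $(i,v)$ extend over the executed steps, including a failing one. The symbol $G$ denotes the final value of the accumulator, and $N$ is the expected number of acceptances. For a pair $(i,v)$, the projector $\Pi_v$ is the one in force just before its coin is tossed. There are finitely many possible runs, so all expectations are finite.

**Lemma 2.** *Algorithm 1 preserves (3) and $\dim\mathcal U_v\le k$. The restriction of the current state to $v$ always lies in $\mathcal U_v$. The rejected residuals of a step are mutually orthogonal, and*

$$g_i=\sum_{v\text{ rejected}}r_v,\qquad (I-\Pi_v)(x_i|_v)=r_v+g_v^<, \tag{4}$$

*where $g_v^<$ is the sum of the rejected residuals strictly below $v$ and is orthogonal to $r_v$. If the numbers $\phi_{i,v}\ge0$ are determined before the corresponding coins, then*

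$$\mathbb E\sum_{\rm rejected}\rho_v\phi_{i,v}\le\mathbb E\sum_{\rm accepted}\phi_{i,v}\le\mathbb E\sum_{\rm all}\rho_v\phi_{i,v}. \tag{5}$$

*In particular, $\mathbb EG\le\tau^2N$.*

*Proof.* Enrichment preserves (3) because $r_v\in\mathcal U_v^-$. By (3), the restriction to $v$ of any vector in $\mathcal U$ lies in $\mathcal U_v$. A reset keeps the current state in every space and includes all ancestors, so it also preserves (3). Each step starts with dimensions below $k$ and adds at most one.

After step 2, the spaces $\mathcal U_v^-\ominus\mathcal U_v$ are mutually orthogonal by (3), and their sum is $\mathcal U^\perp$. The component of $x_i$ in such a space is zero if $v$ was accepted and $r_v$ otherwise. This proves the first identity in (4). The same decomposition in the subtree of $v$ proves the second.

Conditioning before each coin reduces (5) to $\rho e^{-\rho}\le1-e^{-\rho}\le\rho$. Finally, $G=\tau^2\sum_{\rm rejected}\rho_v$ by (4). ∎

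### 3.2. Time stepping without visiting the grid.

**Proposition 3.** *Put $\nu=Hk$. Algorithm 1 can be executed in at most*

$$CH^3\nu^{2d+1}(n+K+N)$$

*expected operations. After any step, any grid value of the current state can be obtained in $O(H\nu^2)$ operations.*

*Proof.* *Representation.* By (3), an orthonormal basis of $\mathcal U_v$ has the form $U_v=\operatorname{diag}(U_w)\Theta_v$, where $w$ runs over the children. We store only the $O(k)\times O(k)$ transfer matrices $\Theta_v$ and the root coordinates of the state $\tilde y$.

For a cube $Q$ of level $\ell$, let $a_Q$ collect the input $u$ and the coordinates $U_v^T(\tilde y|_v)$ for all nodes $v=(b,Q)$. If $\ell<J$, include the level-$\ell$ scaling coefficients of $\tilde y$ at $Q$. Define $\hat a_Q$ in the same way for $x=f(\tilde y,u)$, omitting the input. Both vectors have length $O(\nu)$.

Measure distances between cubes of one level in units of their side. The transfer matrices and the finite wavelet filters give the following relations for a fixed integer $r_1$.

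- The vector $a_Q$ is linear in the vectors $a_{Q'}$ with $Q'$ within distance $r_1$ of the parent of $Q$.
- At level zero, $\hat a_Q$ is a polynomial of degree at most $d$ in the vectors $a_{Q'}$ within distance $r_1$ of $Q$.
- At higher levels, $\hat a_Q$ is linear in the vectors $\hat a_{Q'}$ whose cubes have parents within distance $r_1$ of $Q$.

For $j(b)\le l\le\ell$, let $E_{Q,b,l}$ be the sum of $|U_w^T(x|_w)|^2$ over the level-$l$ nodes $w$ of band $b$ inside $Q$. For $l=\ell$, this is a sum of squares of entries of $\hat a_Q$. For $l<\ell$, it is the sum of the corresponding quantities over the children of $Q$.

By induction, these recurrences express $\hat a_Q$ and $E_{Q,b,l}$ as polynomials of degree at most $d$ and $2d$ in the vectors $a_{Q'}$ within distance $4r_1$ of $Q$. Indeed, passing to the next level changes the radius $4r_1$ to at most $r_1+2r_1+r_1$. We store the coefficient tensors of these polynomials.

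There are $O(\nu)$ variables and $O(H^2)$ polynomials $E_{Q,b,l}$ per cube. A linear substitution in a tensor of order $2d$ costs $O(\nu^{2d+1})$, and the recurrence for $\hat a_Q$ costs $O(\nu^{d+2})$. Hence one cube can be recomputed from the level below in $O(H^2\nu^{2d+1})$ operations. Initialization consists of the wavelet transform of $y_0$ and $O(n)$ such computations.

*Updates.* The vectors $\hat a$ at the children give the coordinates of $r_v$. An acceptance appends their normalization as a column to $\Theta_v$ and inserts a zero row in the parent's matrix.

To reset a block and its ancestors, compute the state's coordinates along their path and at the children of its nodes. Then move upward, replacing each transfer matrix by the normalized vector of the state's coordinates in the new bases of its children. The matrix is empty if this vector vanishes.

In both cases, the changed matrices lie on one chain of nested cubes. The same radius calculation shows that only cubes within distance $4r_1$ of this chain are affected. An update thus needs $O(H)$ recomputations. Every reset chain starts at a block accepted in that step.

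*Coins.* Just before level $l$ is processed, the sum of $|r_w|^2$ over the level-$l$ blocks of band $b$ inside $Q$ is

$$E_{Q,b,l-1}-E_{Q,b,l}.$$

For each band, arrange intervals of lengths $\rho_w$ in depth-first order. Accept those containing a point of a unit-rate Poisson process. This gives the required independent coins.

To find the next accepted interval, add an exponential variable to the right endpoint of the previous one, starting from zero. Locate the resulting point by descending the tree with the subtree sums above. The descent computes the vectors $a_{Q'}$ near its path and costs $O(H\nu^{2d})$. All coins of a level are drawn before its updates are applied.

Finally, the root vector $\hat a_Q$ gives $\Pi_{\mathcal U}x_i$, and the root values $E_{Q,b,l}$ give $|g_i|_{S^{-1}}^2$. Apart from updates and descents, a step costs $O(H^2\nu^{2d})$. A grid value is obtained by computing the vectors $a_{Q'}$ along one descent. ∎

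### 3.3. Discarded residuals are almost orthogonal to the error.

Fix a $(p,M,\varepsilon)$-reference. Let $z_i,z_i'\in\mathcal W_i$ be the orthogonal projections of $y_i,f_i$ in the norms $|\cdot|_V,|\cdot|_*$, respectively. Put $\gamma=\varepsilon^2/(\varepsilon^2+Y^2)$. Then $\log(1+1/\gamma)=\Lambda$, and (2) gives

$$h\sum_i\left(|y_i-z_i|_S^2+|f_i-z_i'|_{S^{-1}}^2+\gamma|z_i|_S^2+\gamma|z_i'|_{S^{-1}}^2\right)\le C\varepsilon^2. \tag{6}$$

Also fix deterministic diagonal matrices $\Omega_i$ with entries in $(0,1]$. They will suppress the active region and equal $I$ when it is empty. Let $M_\Omega$ be the total number of diagonal entries below one in $\Omega_1,\dots,\Omega_K$.

A coefficient is *marked* at step $i$ if its entry in $\Omega_i$ is below one or its basis vector does not vanish on $I_i$. A pair $(i,v)$ is marked if $v$ contains a marked coefficient. There are at most $CH^2(M+M_\Omega)$ marked pairs.

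The resets of a block divide its steps into *phases*. Call $(i,v)$ *clean* if $v$ has not been marked in its current phase, up to and including step $i$. If this phase began at step $i_0$, condition 1 of Definition 1 yields

$$\mathcal W_i|_v\subset\mathcal W_{i_0}|_v\qquad\text{for clean }(i,v).$$

Let $Z$ be an orthonormal basis matrix of $\mathcal W_{i_0}|_v$. For a clean pair, define

$$F=Z^T(I-\Pi_v)Z+\gamma I,\qquad \sigma_{i,v}=\frac{r_v^TZF^{-1}Z^Tr_v}{|r_v|^2},$$

with $\sigma_{i,v}=0$ if $r_v=0$ or $Z$ is empty. For all other pairs, set $\sigma_{i,v}=1$. These numbers are determined before the coins. The Cauchy–Schwarz inequality for $F$ shows that, for clean pairs and $z\in\mathcal W_i|_v$,

$$\langle r_v,z\rangle^2\le\sigma_{i,v}|r_v|^2\left(|(I-\Pi_v)z|^2+\gamma|z|^2\right). \tag{7}$$

The next lemma says that a phase without marks learns little about the reference, however many vectors it accepts.

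**Lemma 4.** *The quantity $N_*:=\mathbb E\sum_{\rm accepted}\sigma_{i,v}$ satisfies*

$$N_*\le p\Lambda\left(n+\frac{2HN}{k}\right)+CkH^2(M+M_\Omega). \tag{8}$$

*Proof.* A clean acceptance subtracts $Z^Tr_vr_v^TZ/|r_v|^2$ from $F$. It therefore multiplies $\det F$ by $1-\sigma_{i,v}\le e^{-\sigma_{i,v}}$. Throughout the phase, $\gamma I\preceq F\preceq(1+\gamma)I$, and $F$ has order at most $p$. The clean acceptances of one phase consequently contribute at most $p\Lambda$.

A block needs at least $k-1\ge k/2$ acceptances in a phase to reach dimension $k$. It then resets at most $H$ blocks. The expected number of phases is thus at most $n+2HN/k$.

A phase containing a pair that is not clean contains a marked pair, and it has at most $k$ acceptances. This accounts for the last term. ∎

Write $e_i=\tilde y_i-y_i$ and define

$$\mathcal D=\mathbb E\,h\sum_i|e_i|_{\Omega_iS}^2,\qquad \mathcal V=\mathbb E\,h\sum_i|x_i-f_i|_{\Omega_iS^{-1}}^2,\qquad \mathcal X=\mathbb E\,h\sum_i|\langle g_i,\Omega_ie_i\rangle| .$$

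A direct use of the Cauchy–Schwarz inequality gives $\mathcal X\le\tau\sqrt{N\mathcal D}$, which is too weak to bound $N$. The point of the following lemma is to replace $N$ by $HN_*$ in this product.

**Lemma 5.** *We have*

$$\mathcal X\le C\tau\sqrt{HN_*(\mathcal D+\varepsilon^2)}+C\tau\varepsilon\sqrt N, \tag{9}$$

$$\tau^2N\le CH\left(\tau^2N_*+\mathcal V+\varepsilon^2\right). \tag{10}$$

*Proof.* Put $w_i=\tilde y_i-z_i$, and let $(i,v)$ be rejected. Then $r_v\perp\mathcal U_v$ and $\tilde y_i|_v\in\mathcal U_v$. If the pair is clean, $\Omega_i$ is the identity on $v$, so

$$\langle r_v,\Omega_iw_i\rangle=-\langle r_v,z_i|_v\rangle,\qquad |(I-\Pi_v)(z_i|_v)|\le\big|w_i|_v\big| .$$

By (7),

$$\langle r_v,\Omega_iw_i\rangle^2\le\sigma_{i,v}|r_v|^2\left(\big|(\Omega_i^{1/2}w_i)|_v\big|^2+\gamma\big|z_i|_v\big|^2\right).$$

This also holds for pairs that are not clean, since then $\sigma_{i,v}=1$ and $\Omega_i\preceq I$. Each coefficient lies in at most $H$ blocks. Summing with (4) and applying the Cauchy–Schwarz inequality gives

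$$h\sum_i|\langle g_i,\Omega_iw_i\rangle|\le\Big(\tau^2\sum_{\rm rejected}\rho_v\sigma_{i,v}\Big)^{1/2}\Big(Hh\sum_i\big(|w_i|_{\Omega_iS}^2+\gamma|z_i|_S^2\big)\Big)^{1/2}.$$

By (5) and (6), the expectations of the two brackets are at most $\tau^2N_*$ and $CH(\mathcal D+\varepsilon^2)$. Moreover, $e_i-w_i=z_i-y_i$ and

$$h\sum_i|\langle g_i,\Omega_i(z_i-y_i)\rangle|\le C\varepsilon\sqrt G .$$

Taking expectations, with another application of the Cauchy–Schwarz inequality and $\mathbb EG\le\tau^2N$, proves (9).

For (10), the expected number of acceptances with $\sigma_{i,v}>1/(16H)$ is at most $16HN_*$. Consider a pair with $\sigma:=\sigma_{i,v}\le1/(16H)$, which is necessarily clean. Put $z=z_i'|_v$ and $\xi=(x_i-z_i')|_v$. By the definition of $r_v$ and by (4),

$$|r_v|^2=\langle r_v,z\rangle+\langle r_v,\xi\rangle,\qquad |(I-\Pi_v)z|^2\le2\left(|r_v|^2+|g_v^<|^2+|\xi|^2\right).$$

Together with (7), these relations imply

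$$|r_v|^2\le4\sigma\left(|r_v|^2+|g_v^<|^2+|\xi|^2\right)+2\sigma\gamma|z|^2+2|\xi|^2 .$$

Since $4\sigma\le1/(4H)$, we obtain

$$|r_v|^2\le\frac{|g_v^<|^2}{3H}+3|\xi|^2+\gamma|z|^2 .$$

Multiply by $h/s_v$ and sum over these pairs. A rejected residual occurs in at most $H$ of the orthogonal sums $g_v^<$, and $\Omega_i=I$ on the blocks concerned. The second inequality in (5), together with (6), therefore yields

$$\tau^2N\le16H\tau^2N_*+\tfrac13\mathbb EG+CH(\mathcal V+\varepsilon^2).$$

Using $\mathbb EG\le\tau^2N$ proves (10). ∎

### 3.4. An energy estimate off the active region.

We now choose the weights. Cubes of level $J$ are called *cells*, and every coefficient belongs to the cell containing its cube. A pair $(i,Q)$ is *active* if the cell $Q$ has a coefficient whose basis vector does not vanish on $A_i$.

Give the pairs $(i,Q)$ and $(i',Q')$ the distance $h|i-i'|+\operatorname{dist}(Q,Q')$. For $\omega_0\in(0,1)$ and $0\le i\le K$, let $\Omega_i$ act on cell $Q$ as multiplication by

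$$\min\left\{1,\ \omega_0\exp\big(\alpha\operatorname{dist}((i,Q),\text{active pairs})\big)\right\},\qquad \alpha=c_1\kappa^{-2}. \tag{11}$$

The distance to the empty set is infinite.

**Lemma 6.** *Assume (A1)–(A3) and $\eta\le\delta$. If $c_1$ is small enough, then*

$$\mathcal V\le C\kappa^2\mathcal D,\qquad \mathcal D\le Ce^{\beta T}\left(\mathcal X+\kappa^4\omega_0\Gamma^2\tau^2N\right). \tag{12}$$

*Proof.* Let $t$ be the last executed step. No failure occurred before $t$, so (A3) and (2) give

$$|e_{i-1}|\le\Gamma\delta\quad(i\le t),\qquad h\sum_{i\le t}|e_{i-1}|_S^2\le\Gamma^2G. \tag{13}$$

Thus $x_i-f_i=Be_{i-1}$, where $B$ is an average of Jacobians satisfying (A1) and (A2). By convexity, $B$ satisfies both inequalities too.

Write $\|B\|_\diamond=\|S^{-1/2}BS^{-1/2}\|_2$, so that $\|B\|_\diamond\le C\kappa$. The matrix $B$ couples only cells at bounded distance. Passing to $B'=\Omega_i^{1/2}B\Omega_i^{-1/2}$ multiplies each nonzero cell-to-cell submatrix by $1+O(\alpha)$. There are boundedly many such submatrices in each row and column of cells. Hence

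$$\|B'-B\|_\diamond\le C\alpha\kappa .$$

Put $w=\Omega_i^{1/2}e_{i-1}$. Then $|x_i-f_i|_{\Omega_iS^{-1}}=|B'w|_{S^{-1}}\le C\kappa|w|_S$. Since

$$e^{-\alpha h}\Omega_{i-1}\preceq\Omega_i\preceq e^{\alpha h}\Omega_{i-1} \tag{14}$$

and $e_0=0$, the first assertion follows.

For the second, let $q_B(w)=2\langle w,Bw\rangle+h|Bw|^2$. Because $hS\preceq2I$, this quadratic form is bounded by $C\kappa^2$ in the $S$-norm, and

$$|q_{B'}(w)-q_B(w)|\le C\alpha\kappa^2|w|_S^2 .$$

Split $w=w'+w''$, where $w''$ is the part in the cells active at step $i$. Then $|w''|_S^2\le\omega_0|e_{i-1}|_S^2$. As a grid function, $w'$ vanishes on $A_i$, so (A2) gives $q_B(w')\le\beta|w'|^2-|w'|_S^2$. Apply Young's inequality to the mixed term. For small $c_1$, the result is

$$q_{B'}(w)\le\beta|w|^2-\tfrac12|w|_S^2+C\kappa^4\omega_0|e_{i-1}|_S^2. \tag{15}$$

The error satisfies $e_i+hg_i=(I+hB)e_{i-1}$. Consequently,

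$$|e_i|_{\Omega_i}^2\le|w|^2+hq_{B'}(w)+2h|\langle g_i,\Omega_ie_i\rangle| .$$

Take $c_1\le c_0/8$. By (14), $\beta h\le1$ and $S\succeq c_0I$,

$$(1+\beta h)|w|^2\le(1+\beta h)|e_{i-1}|_{\Omega_{i-1}}^2+\tfrac h4|w|_S^2,\qquad |w|_S^2\ge\tfrac12|e_{i-1}|_{\Omega_{i-1}S}^2 .$$

With (15), this gives

$$|e_i|_{\Omega_i}^2+\tfrac h8|e_{i-1}|_{\Omega_{i-1}S}^2\le(1+\beta h)|e_{i-1}|_{\Omega_{i-1}}^2+2h|\langle g_i,\Omega_ie_i\rangle|+C\kappa^4\omega_0h|e_{i-1}|_S^2 .$$

Multiply by $(1+\beta h)^{t-i}\in[1,e^{\beta T}]$ and sum over $i\le t$. The missing final term of $\mathcal D$ is controlled by $h|e_t|_{\Omega_tS}^2\le2|e_t|_{\Omega_t}^2$. Now use (13), take expectations, and apply $\mathbb EG\le\tau^2N$. ∎

### 3.5. The main theorem.

**Theorem 7.** *There are constants $C_1,C_2$, depending only on $D,n_c,n_u,d,r_0$, with the following property. Let the local polynomial model (1) satisfy the assumptions of Subsection 2.1 and admit a $(p,M,\varepsilon)$-reference. Choose $L$, an integer $k$, and $\tau,\eta$ such that*

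$$L\ge n+M+\operatorname{vol}\big(C_1\kappa^2\log(2\chi\Gamma H)\big),\qquad k\ge C_1\chi^2H^3p\Lambda,$$

$$\tau^2=\frac{\varepsilon^2}{kL},\qquad C_1\chi^2H^2\varepsilon\le\eta\le\delta .$$

*Then Algorithm 1 has the following properties.*

1. *Its reduced space always has dimension at most $C_2Hk$.*
2. *It completes all $K$ steps without failure with probability at least $3/4$.*
3. *Every run without failure satisfies, for all $t\le K$,*
$$|\tilde y_t-y_t|^2+h\sum_{i\le t}|\tilde y_i-y_i|_V^2\le\Gamma^2\eta^2 .$$
4. *Its expected number of operations, including initialization, is at most*
$$C_2H^3(Hk)^{2d+1}\left(K+\chi^4H^4kL\right).$$

*Proof.* Statement 1 follows from Lemma 2, and statement 3 from (A3) and (2). It remains to bound $N$.

Use the weights (11). Insert (9) into (12) and absorb $\mathcal D/2$ by Young's inequality:

$$\mathcal D\le C\left(e^{2\beta T}H\tau^2N_*+\varepsilon^2+e^{\beta T}\tau\varepsilon\sqrt N+e^{\beta T}\kappa^4\omega_0\Gamma^2\tau^2N\right).$$

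Combining this with (10) and $\mathcal V\le C\kappa^2\mathcal D$ yields

$$\tau^2N\le C\left(\chi^2H^2\tau^2N_*+\chi^2H\varepsilon^2+\chi^2H\tau\varepsilon\sqrt N+\chi^6H\omega_0\Gamma^2\tau^2N\right).$$

Choose $\omega_0=c_2/(\chi^6H\Gamma^2)$ with $c_2$ so small that the last term contributes at most $\tau^2N/4$. The third contributes at most $\tau^2N/4+C\chi^4H^2\varepsilon^2$. Since $\varepsilon^2/\tau^2=kL$,

$$N\le C_3\left(\chi^2H^2N_*+\chi^4H^2kL\right). \tag{16}$$

A cell has weight below one only within distance $\alpha^{-1}\log(1/\omega_0)$ of an active pair. An active cell is within boundedly many cells of $A_i$. Every cell has side at most $2\lambda$ and contains $n_c$ coefficients per site. For sufficiently large $C_1$, it follows that $M+M_\Omega\le CL$.

Now substitute (8) into (16). The coefficient of $N$ on the right is

$$\frac{2C_3\chi^2H^3p\Lambda}{k}\le\frac12,$$

provided $C_1\ge4C_3$. Using also $p\Lambda n\le kL$, we obtain

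$$N\le C_4\chi^4H^4kL,\qquad \mathbb EG\le\tau^2N\le C_4\chi^4H^4\varepsilon^2 .$$

The constants $C_3,C_4$ do not depend on $C_1$. For $C_1^2\ge4C_4$, Markov's inequality gives $\mathbb P(G>\eta^2)\le1/4$. This proves statement 2, and Proposition 3 proves statement 4. ∎

The reference and the active sets occur only in the analysis. The algorithm needs only $\varepsilon$ and bounds on the scalar quantities that determine $k,\tau,\eta$. Repeating failed runs increases the expected cost by a factor of at most $4/3$ and makes the error bound certain.

## 4. Application to adaptive model reduction.

We apply Theorem 7 to reaction–diffusion systems and to a transport problem. We then explain why access to the structure of $f$ is needed.

### 4.1. Reaction–diffusion systems with rough coefficients.

**Lemma 8.** *Let $h\lambda^2\le1$. Suppose that the inequality in (A2) holds for all $w$ whenever $|x-y_{i-1}|\le R_0$. Then (A3) holds with $\Gamma=(4+8D)e^{\beta T}$ and $\delta=R_0/\Gamma$.*

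*Proof.* Use induction on $t$, and write $e_i=\tilde y_i-y_i$. The induction hypothesis gives $|e_{i-1}|\le R_0$ for $i\le t$. Applying (A2) to the averaged Jacobian yields

$$|e_i|^2+h|e_{i-1}|_V^2\le(1+\beta h)|e_{i-1}|^2+2h|g_i|_*|e_i|_V .$$

Let $\Sigma$ be the left side of (A3). Sum as in Lemma 6 and use $h|e_t|_V^2\le(1+4D)|e_t|^2$. This gives

$$\Sigma\le(2+4D)\,2e^{\beta T}\Big(h\sum_{i\le t}|g_i|_*^2\Big)^{1/2}\Sigma^{1/2},$$

which is the claim. ∎

Consider the system

$$f^a(x,u)=-\lambda_a^2\,\nabla^T(\mu^a\nabla x^a)+\varphi^a(x,u),\qquad a=1,\dots,n_c. \tag{17}$$

Here $\mu^a$ consists of arbitrary edge conductivities in $[1,\mu_{\max}]$. The reaction $\varphi$ acts site by site and is polynomial, with site-dependent coefficients. The choice $\lambda_a=m$ gives diffusion on the unit torus, and $\lambda_a=0$ gives a component without diffusion. The class includes periodic FitzHugh–Nagumo systems.

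**Corollary 9.** *Suppose that the coefficients of $\varphi$ and all entries of $u_i$ and $y_i$ are bounded in modulus by $b_0$. Let the constants below also depend on $b_0,\mu_{\max},T$. There is $c>0$ such that the following holds for $h\le c/\lambda^2$ and $\varepsilon\le c/\log^2n$.*

*If (17) admits a $(p,M,\varepsilon)$-reference, then Algorithm 1, with suitable parameters and repeated on failure, attains*

$$\max_i|\tilde y_i-y_i|+\Big(h\sum_i|\tilde y_i-y_i|_V^2\Big)^{1/2}=O(\varepsilon\log^2n).$$

*It uses reduced dimension $O(p\log^4n\,\log(n/\varepsilon))$ and an expected number of operations*

$$(n+K+M)\,\big(p\log(n/\varepsilon)\big)^{O(1)} .$$

*Proof.* Within Euclidean distance one of the trajectory, the Jacobian is $B=-B_0+B_1$. The diffusion matrix satisfies $0\preceq B_0\preceq4D\mu_{\max}\lambda^2I$. The reaction part satisfies $\|B_1\|_2\le b_1$, where $b_1$ depends only on $b_0$ and the structural parameters. Thus (A1) holds with $\kappa=\mu_{\max}+b_1$.

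If $h\le1/(8D\mu_{\max}\lambda^2)$, then $2h|B_0w|^2\le\langle w,B_0w\rangle$. Hence

$$2\langle w,Bw\rangle+h|Bw|^2\le-\langle w,B_0w\rangle+(2b_1+2b_1^2)|w|^2\le-|w|_V^2+\beta|w|^2,$$

where $\beta=1+2b_1+2b_1^2$. This is (A2) with empty active sets, and $\beta h\le1$ for small $c$. Lemma 8 supplies (A3). Finally, $Y$ is polynomially bounded in $n$, so $\Lambda=O(\log(n/\varepsilon))$. Apply Theorem 7 with $L=n+M$ and $\eta=C_1\chi^2H^2\varepsilon$. ∎

In two space dimensions with $\lambda=m$ and $h$ of order $m^{-2}$, the full model costs order $n^2$. Whenever a reference with polylogarithmic $p$, inverse-polynomial $\varepsilon$ and $M=O(n)$ exists, the reduced model has nearly linear cost.

### 4.2. Nonlinear transport in a driven heterogeneous medium.

Let $D=n_c=1$ and consider

$$y_{i,j}=\psi(y_{i-1,j-1})+\zeta_j\cos(i\varpi),\qquad \psi(x)=3x^2-2x^3. \tag{18}$$

This combines upwind advection with the bistable reaction $x(1-x)(2x-1)$. The frequency $\varpi$ and the coefficients $|\zeta_j|\le1/100$ are arbitrary. In general, every entry changes at every step, so updating only the neighborhood of a front does not suffice.

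**Proposition 10.** *Let $y_0\in\{0,1\}^n$ have $s$ jumps, and let $0<\varepsilon_0\le1/32$.*

1. *Algorithm 1, with suitable parameters and repeated on failure, attains $\sum_i|\tilde y_i-y_i|^2\le2\varepsilon_0^2$. Its reduced dimension is $\log^{O(1)}(nK/\varepsilon_0)$, and its expected cost is $(n+(s+1)K)\log^{O(1)}(nK/\varepsilon_0)$.*
2. *If $K=n$ and $y_0$ has one nonzero entry, every fixed subspace $\mathcal Y$ with $\sum_i\operatorname{dist}(y_i,\mathcal Y)^2\le1$ has dimension $n-O(\log n)$.*

*Proof.* Write (18) in the form (1) with $h=1/2$, $\lambda_1=0$ and $u_i=\cos(i\varpi)$. On the complex discs of radius $1/16$ around $0$ and $1$, we have $|\psi'|\le1/2$. By induction, $|y_{i,j}-y_{0,j-i}|\le1/32$.

Within distance $1/32$ of the trajectory, $\|I+hB\|_2\le1/2$. Therefore (A1) and (A2) hold with $\kappa=3$, $\beta=0$ and empty active sets. Lemma 8 gives $\Gamma=12$ and $\delta=1/384$. Put $\eta=\varepsilon_0/12$ and $\varepsilon=\eta/(9C_1H^2)$.

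We construct a reference. For $a\in\{0,1\}$, consider $n$-tuples of $2\pi$-periodic functions that are analytic on $|\operatorname{Im}\theta|<1$, real on the real axis, and within $1/32$ of $a$. Since $\cosh(1)/100<1/64$, the map

$$(\Phi_j(\theta))_j\longmapsto\big(\psi(\Phi_{j-1}(\theta-\varpi))+\zeta_j\cos\theta\big)_j$$

preserves this set. It contracts the supremum norm by $1/2$. Its fixed point $\Phi^a$ satisfies

$$|y_{i,j}-\Phi_j^{a}(i\varpi)|\le2^{-i},\qquad a=y_{0,j-i}.$$

Truncating the Fourier series of $\Phi_j^a$ at degree $l$ causes an error $O(e^{-l})$.

For each of the $2l+1$ real Fourier modes, form the vector whose $j$th entry is the corresponding coefficient of $\Phi_j^{y_{0,j-i}}$. Let $\mathcal F_i$ be the span of these vectors. From step $i-1$ to step $i$, they change only at the $s$ sites crossed by a jump. Set

$$\mathcal W_i=\mathcal F_i+\mathcal F_{i-1}+\operatorname{span}(y_0,\dots,y_l).$$

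These spaces satisfy condition 1 of Definition 1 with masks of size $s$. They approximate both $y_i$ and $f_i=2(y_i-y_{i-1})$ to within $O(\sqrt n\,2^{-l})$. A choice $l=O(\log(nK/\varepsilon))$ gives a reference with $p=O(l)$ and $M\le sK$. Theorem 7 proves statement 1.

For statement 2, let $y_i^0$ be the trajectory starting from zero. The construction above with $s=0$ gives a fixed space $\mathcal W$ of dimension $O(\log n)$ with $\sum_i\operatorname{dist}(y_i^0,\mathcal W)^2\le1$. The differences $y_i-y_i^0$ are multiples, at least $15/16$ in size, of the $n$ distinct coordinate vectors. The squared distances of these coordinate vectors to a subspace sum to its codimension. Hence

$$\left(\tfrac{15}{16}\right)^2\big(n-\dim(\mathcal Y+\mathcal W)\big)\le\sum_i\operatorname{dist}(y_i-y_i^0,\mathcal Y+\mathcal W)^2\le4 .$$

This proves the claim. ∎

A method that starts with $p$ basis vectors and performs $N'$ rank-one updates stays in a fixed space of dimension $p+N'$. In the setting of statement 2, it needs $p+N'\ge n-O(\log n)$. It therefore costs order $n^2$ or more if it writes out each basis vector and update in full, as in [22, Algorithm 1]. Algorithm 1 above has nearly linear cost.

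### 4.3. Why sampling the right-hand side is not enough.

*Remark 11.* Theorem 7 has no analogue for smooth $f$ that is accessible only through evaluations of single entries, as in DEIM. Let $\phi$ be smooth and supported in $(-1/2,1/2)$, with $\phi(0)=1$. Let $\mathbf 1_{j_0}$ be a coordinate vector, and take

$$h=\tfrac12,\qquad u_i=i,\qquad y_0=0,\qquad f(x,u)=2\big(\phi(u-i_0)\mathbf 1_{j_0}-x\big).$$

Conditions (A1)–(A3) hold with $\lambda_1=0$, absolute constants and empty active sets. The trajectory vanishes except for $y_{i_0}=\mathbf 1_{j_0}$, so it has an exact reference with $p=1$ and $M=0$.

An approximation with error below $1/2$ at every step identifies $(i_0,j_0)$. One evaluation tests at most one such pair. If the pair is uniformly random, a method with $q$ evaluations succeeds with probability at most $(q+1)/(nK)$. Thus order $nK$ evaluations are necessary for a constant success probability, even with randomization.

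## 5. Summary and conclusion.

For local polynomial grid systems satisfying (A1)–(A3), the existence of a good sequence of masked subspace updates is enough to guarantee a fast online reduced model. The cost is linear in the grid size, the number of steps, the total mask size and the enlarged active volume, up to a polynomial in $p$, $\chi$ and logarithms. Nested bases make each update cheap, and polynomial residual norms locate the updates. Random enrichment, together with dissipation, bounds their number in closed loop.

The analysis leaves several cases open. It does not cover implicit time stepping, unstructured meshes or undamped waves over long times. For $\beta>0$, the constants grow exponentially with $T$. Active sets can avoid this growth, but (A3) must then be established for the problem at hand. Reducing the factor $p^{2d+2}$ and the powers of the logarithms is the main step toward a practical method.

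## Appendix A. The norm equivalence (2).

Let $\phi$ be the univariate scaling function. Associate with a scalar grid function $w$ the periodic function $w^\sharp$ whose coefficients in the integer translates of $\phi^{\otimes D}$ are the entries of $w$. Then $\|w^\sharp\|_{L^2}=|w|$, and the discrete wavelet coefficients of $w$ are those of $w^\sharp$.

The squared norm of a first derivative of $w^\sharp$ has the Fourier symbol

$$\sum_{l\in\mathbb Z}(\xi+2\pi l)^2|\hat\phi(\xi+2\pi l)|^2 .$$

By compact support, this is an even trigonometric polynomial. It vanishes at zero because $\hat\phi(2\pi l)=0$ for $l\ne0$. It is at least $\xi^2$ on $[-\pi,\pi]$ because $\sum_l|\hat\phi(\xi+2\pi l)|^2=1$. It is therefore comparable to $4\sin^2(\xi/2)$, which gives $\|\nabla w^\sharp\|_{L^2}\asymp|\nabla w|$.

We use the standard wavelet characterization [13, Chapter 2], [10, §9.2]

$$\|g\|_{H^1(\mathbb R^D)}^2\asymp\|P_0g\|_{L^2}^2+\sum_{l\ge0}4^l\|(P_{l+1}-P_l)g\|_{L^2}^2,$$

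where $P_l$ projects onto the multiresolution space of scale $2^{-l}$. Cutting off a periodic function after many periods transfers this equivalence to any torus of integer side, with the same constants. Taking $2^J$ as the unit of length gives

$$|w|^2+4^J|\nabla w|^2\asymp\sum_b4^{J-j(b)}\big|w|_b\big|^2 .$$

Form the convex combination of this relation, with weight $\lambda_a^24^{-J}$, and Parseval's identity. The left side becomes $|w|^2+\lambda_a^2|\nabla w|^2$. The band weights on the right lie between $\max\{1,\lambda_a^24^{-j(b)}\}$ and $1+\lambda_a^24^{-j(b)}$. This proves the first part of (2). The second follows by duality, and the third from $h\lambda^2\le1$.
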